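# Global Optimization of Spiking Neural Networks with Tight Time Bounds and Smoothed Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-decay training of a parallel spiking neural network (SNN) is equivalent to a convex program over the realizable spike patterns. For ReLU and threshold networks, such programs give polynomial-time training when the input dimension $d$ is fixed. We determine what they give for leaky integrate-and-fire networks run for $T$ steps. With fixed hidden widths, the global optimum on $n$ samples can be computed in time $(nT)^{O(d\log T)}$, where the earlier bound was exponential in $T$. Under the Exponential Time Hypothesis, the exponent $d\log T$ is optimal for every $d\ge2$ and every rational leak in $(0,1)$. The lower bound needs only two samples, holds at every depth, and applies even to approximation within a factor $2^T$. Without any hypothesis, label-independent dictionaries and statistical-query methods need $T^{\Omega(d\log T)}$ resources to learn one neuron. For one hidden layer, inverse-polynomial input noise makes exact training polynomial again.

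## 1 Introduction

Spiking neural networks (SNNs) compute with binary events spread over time (Maass, 1997). Their standard unit is the leaky integrate-and-fire (LIF) neuron. Its potential accumulates input, decays geometrically, and drops by a fixed amount after each spike.

SNNs are usually trained with surrogate gradients (Neftci et al., 2019), or by fitting a readout to a fixed reservoir (Maass et al., 2002). Udupi et al. (2026) gave a formulation that describes the global optimum: a convex program with one variable for each realizable spike pattern. They solve it over sampled patterns and bound the resulting loss.

The cost of reaching the optimum remained open. For one hidden layer, their bound on the number of patterns is exponential in the horizon $T$. Their sampling bound depends on a kernel eigenvalue for which, as they note, no estimate polynomial in $T$ is proved. For static networks, the main algorithmic gain from a convex formulation is polynomial-time global training in fixed dimension. Does this gain survive when neurons leak and reset?

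We show that it does not, and we find the running time that replaces it. The reason is that one LIF neuron can read $\Theta(\log^2T)$ bits out of each of its own weights and evaluate a Boolean formula on them.

We make four contributions.

- **Exact training.** The complete program can be built and solved in time $(nT)^{O(W\log T)}$, where $W$ is the number of weights in one subnetwork (Theorem 3.1).
- **A matching lower bound.** Under the Exponential Time Hypothesis, time $T^{\Omega(d\log T)}$ is necessary, even for two samples and an exponentially large approximation ratio (Theorems 3.2 and 3.3). This is our main result.
- **Unconditional bounds.** The same rate limits reservoirs, randomly sampled dictionaries and gradient methods with inexact gradients, when the teacher is a single neuron (Theorem 3.4).
- **Smoothed guarantee.** After Gaussian input noise of size $\sigma$, one hidden layer has $(dnT/\sigma)^{O(d)}$ patterns in expectation (Theorem 3.5).

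## 2 Related Works

### 2.1 Complexity of Training Spiking Neural Networks

Maass and Schmitt (1999) and Šíma and Sgall (2005) prove hardness of training one spiking neuron with programmable delays. In their reductions the number of synapses grows with the instance. Froese and Hertrich (2023) prove NP-hardness for ReLU networks in fixed dimension, where the instance prescribes a growing number of neurons. In our lower bound two synapses suffice, there are no delays, and the number of subnetworks is unrestricted. To our knowledge, no earlier lower bound for SNN training comes from the horizon alone.

### 2.2 Convex Formulations and Pattern Counts

Pilanci and Ergen (2020) and Ergen et al. (2023) train ReLU and threshold networks globally by enumerating activation patterns. Udupi et al. (2026) extend the formulation to LIF networks. For inputs that are constant in time, one LIF neuron has $O(T^2)$ spike trains (Nguyen et al., 2025). Yang (2026) proves a quadratic bound when the currents are arbitrary but fixed and only the initial potential varies. We use that bound as Lemma A.1.

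Several ideas come from elsewhere. The halving argument of Appendix A and the recursion of Appendix B parallel the $n^{\Theta(\log n)}$ bounds for parametric shortest paths (Gusfield, 1980; Carstensen, 1983). Our spike words are a variant of the words of Zimin (1984). Storing many bits in one weight is standard in capacity bounds (Koiran and Sontag, 1998; Bartlett et al., 1998). The passage from parities to query lower bounds is due to Kearns (1998) and Blum et al. (1994), and the noise model to Spielman and Teng (2004).

## 3 Complexity Analysis of Spiking Neural Network Training

We first fix the model (§3.1). We then give the algorithm (§3.2), the lower bounds (§3.3, §3.4) and the smoothed guarantee (§3.5).

### 3.1 The Model and the Convex Program

Logarithms are in base 2, and $T\ge2$. Fix a rational leak $\beta\in(0,1)$ and $\vartheta\in\{0,1\}$. A neuron with trainable weights $p$ and reset $R\ge0$ maps inputs $x^1,\dots,x^T$ to spikes by

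$$
U^t=\beta U^{t-1}+\langle x^t,p\rangle-RS^{t-1},\qquad S^t=\mathbb I\{U^t\ge\vartheta R\},\qquad U^0=S^0=0 .
$$

The case $\vartheta=0$ is the convention of Udupi et al. (2026). The case $\vartheta=1$ is the common one in which the threshold equals the reset.

Put $z^t=\beta z^{t-1}+x^t$ and $r_{t+1}=\beta r_t+S^t$, with $z^0=0$ and $r_1=0$. Then $U^t=\langle z^t,p\rangle-Rr_t$. For $R>0$ and $w=p/R$,

$$
S^t=1\iff \vartheta+r_t\le\langle z^t,w\rangle. \tag{1}
$$

Every sequence $z^1,\dots,z^T$ comes from the input $x^t=z^t-\beta z^{t-1}$.

A *subnetwork* consists of fully connected feedforward layers of such neurons, with inputs in $\mathbb R^d$. Let $W$ be the sum of its fan-ins. A *raster* is the list of all its spikes on $n$ given samples, and parameters that produce a raster are a *witness*. The *dictionary* $D$ has as columns the vectors in $\{0,1\}^n$ that a last-layer neuron can output at time $T$. The training problem is

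$$
\mathrm{OPT}=\min_u\ \|Du-y\|_2^2+\lambda\|u\|_1,\qquad\lambda>0. \tag{2}
$$

Udupi et al. (2026) show that, for a suitably scaled $\lambda$, this is the optimal value of weight-decay training with at least $n+1$ parallel subnetworks. We use their theorem only to interpret (2).

### 3.2 Solving the Complete Program

Once the earlier spikes are fixed, each new spike imposes a linear constraint on the parameters. The rasters can therefore be listed by linear programming, and the cost depends on how many there are.

**Theorem 3.1 (Exact training).** *A subnetwork has at most $(nT)^{O(W\log T)}$ rasters on any $n$ samples. For rational data of total bit length $\mathcal B$, an exact minimizer of (2) and a witness for each column can be computed in time $(nT)^{O(W\log T)}\,\mathrm{poly}(\mathcal B)$.*

Appendix A contains the proof. For fixed hidden widths, $W=O(d)$. In fixed dimension the problem is then not NP-hard, unless NP has quasi-polynomial algorithms.

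If $\beta\in\{0,1\}$, then $r_t$ takes at most $T$ values, and if $R=0$ it plays no role. In these cases the factor $\log T$ disappears. We show next that it cannot be removed when leak and reset are both present.

### 3.3 A Matching Lower Bound

The hard instances ask only whether two sequences can be told apart.

**Theorem 3.2 (One neuron evaluates a formula).** *Fix $d\ge2$. Let $k$ be large enough in terms of $d$ and $\beta$, and put*

$$
T=16^k,\qquad \nu=(d-1)k^2=\tfrac{d-1}{16}\log^2T .
$$

*From a 3-CNF formula $\varphi$ on $\nu$ variables, one can construct in time $\mathrm{poly}(T)$ two input sequences $X_+,X_-$ of length $T$. They agree before time $T$, their vectors have norm at most 1, and their entries are rationals with $O(T)$ bits. Moreover:*

1. *If $\varphi$ is satisfiable, some neuron has $S^T=1$ on $X_+$ and $S^T=0$ on $X_-$.*
2. *If $\varphi$ is unsatisfiable, every neuron, with any $p\in\mathbb R^d$ and $R\ge0$, has the same spike train on both.*

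The proof occupies Appendices B and C.1. The input makes the neuron emit the leading part of the base-$\beta$ expansion of one of its weights. The accumulated resets cancel that part and expose the next digit. Each further digit doubles the time and carries $k$ bits, so $k$ digits give $k^2$ bits in time $2^{O(k)}$. The decayed trace of an earlier spike serves as a counter, on which the formula is evaluated. Final checks reject every real weight vector that does not encode an assignment.

The Exponential Time Hypothesis (ETH) states that, for some $s>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{s\nu})$ (Impagliazzo and Paturi, 2001).

**Theorem 3.3 (The exponent is optimal).** *Assume ETH. There is an absolute constant $c>0$ with the following property. Fix any rational $\beta\in(0,1)$, any $d\ge2$, any depth, and any widths that are at least 2 below the last hidden layer. Let $n=2$ and $y=(1,0)$, and let $\lambda$ be a fixed rational in $(0,\frac12)$ or $2^{-T-2}$. Then no algorithm distinguishes*

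$$
\mathrm{OPT}\le\lambda\qquad\text{from}\qquad\mathrm{OPT}\ge\tfrac12
$$

*in time $O(T^{\,c\,d\log T})$ on inputs with $O(T)$-bit entries. In particular, no algorithm with this running time approximates (2) within a factor $2^T$.*

Appendix C.2 contains the proof. Together with Theorem 3.1, it fixes the optimal exponent at $\Theta(d\log T)$. Under the randomized form of ETH the bound covers randomized algorithms. It then applies to every polynomial-time source of witnesses, including pretraining on the labels.

### 3.4 Unconditional Bounds for Sampled Dictionaries and Gradient Methods

The same construction computes parities, which gives bounds that need no complexity assumption. A *statistical query* of tolerance $\tau$ returns $\mathbb E\,\psi(X,y)$ up to an error $\tau$, for a chosen function $\psi$ with values in $[-1,1]$.

**Theorem 3.4 (Learning one neuron).** *Let $d$ and $T$ be as in Theorem 3.2, and let $M=T^{(d-1)(\log T)/16}$. There are an input distribution and $M$ teacher neurons whose labels $y=2S^T-1$ are orthonormal. Consequently:*

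1. *For any $m$ features chosen without the labels, the best linear readout has mean squared error at least $1-m/M$ on average over the teachers.*
2. *Suppose a deterministic learner makes $q$ statistical queries of tolerance $\tau$ and outputs $h$ with values in $[-1,1]$. For all but $(q+1)/\tau^2$ teachers, some valid answers lead to $|\mathbb E[y\,h(X)]|\le\tau$.*

Appendix C.3 contains the proof. Part 1 covers Gaussian witnesses and reservoirs of any architecture, including reservoirs tuned on unlabeled data. Part 2 covers surrogate-gradient training of any student, when bounded gradients are averaged only to accuracy $\tau$.

### 3.5 How Input Noise Restores Polynomial Time

The hard inputs bring the potential extremely close to the threshold many times. A little noise prevents this for all weights at once.

**Theorem 3.5 (Smoothed training).** *Consider one hidden layer. Start from arbitrary input vectors of norm at most 1, and add independent $N(0,\sigma^2I_d)$ noise to each, with $0<\sigma\le1$. The result may be rounded to $C\log(dnT/\sigma)$ or more binary places, for an absolute constant $C$. Then the expected number of rasters of a neuron is at most*

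$$
\big(1+\log(1/\beta)\big)\,(dnT/\sigma)^{O(d)} .
$$

*Hence, for fixed $\beta$ and with probability at least $1-\delta$, problem (2) on the perturbed data is solved exactly in time $(dnT/\sigma)^{O(d)}\,\mathrm{poly}(\mathcal B/\delta)$.*

Appendix D contains the proof. It needs no assumption on the labels, the size of the weights or a kernel.

## 4 Conclusion

Under ETH, global training of LIF networks with fixed hidden widths has optimal exponent $\Theta(d\log T)$, and approximation does not lower it. Convex formulations of spiking networks therefore differ from their static counterparts in the worst case. For one hidden layer, slight input noise removes the difference. Appendix E lists what remains open.

# Appendix

## A Proof of Theorem 3.1

*Intuition.* For fixed weights, a time window has few possible spike trains, whatever happened before it. A train on a window of twice the length is a concatenation of two of them.

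**Lemma A.1 (Yang, 2026, Theorem 6).** *Fix reals $\ell_1,\dots,\ell_L$. As $r_1$ ranges over $\mathbb R$, the recursion $S^t=\mathbb I\{r_t\le\ell_t\}$, $r_{t+1}=\beta r_t+S^t$ produces at most $1+L(L+1)/2$ words.*

*Proof.* Take $r_1\le r_1'$ and put $\Delta_t=\sum_{i<t}(S^i-S'^i)$. We show by induction that $\Delta_t\ge0$ and $r_t-r_t'\le\Delta_t$. If $\Delta_t=0$, then $r_t\le r'_t$ and so $S^t\ge S'^t$. Hence $\Delta_{t+1}\ge0$ in every case. Also $r_{t+1}-r'_{t+1}\le\beta\Delta_t+S^t-S'^t\le\Delta_{t+1}$.

Each partial spike count is thus monotone in $r_1$. The sum of these counts therefore determines the word, and it lies in $\{0,\dots,L(L+1)/2\}$. ∎

*Proof of Theorem 3.1.* We use the standard fact that $m$ halfspaces in $\mathbb R^f$ have at most $(m+1)^f$ membership patterns. For the count, pad $T$ to a power of two.

*Step 1: one neuron.* Let the fan-in be $f$. The case $R=0$ gives at most $(nT+1)^f$ rasters, so let $R>0$.

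For a sample and a dyadic time window, call a word *feasible at $w$* if (1) produces it from some real value of $r$ at the start of the window. By Lemma A.1, at most $T^2$ words are feasible. For a given word, each spike is an upper bound on the starting value and each silence is a strict lower bound, both affine in $w$. Feasibility is therefore decided by at most $T^2$ affine inequalities in $w$.

Group the vectors $w$ by their feasible sets on all samples and all dyadic windows of length at most $2^j$. For $j=0$ there is one group. Within a group, each window of length $2^{j+1}$ has at most $T^4$ candidate words. The group is thus split by at most $nT^7$ halfspaces.

After $\log T$ rounds, each sample has at most $T^2$ candidate trains. Another $nT^3$ halfspaces decide which of them arise from $r_1=0$. So there are at most $(nT^7+1)^{f(\log T+1)}$ rasters.

*Step 2: a subnetwork.* Given the spikes of the earlier layers, a neuron has fixed inputs. Multiplying the bound of Step 1 over the neurons gives $(nT)^{O(W\log T)}$.

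*Step 3: enumeration.* Order the at most $nTW$ spike variables so that each follows those on which it depends. A prefix of values is realizable exactly when a homogeneous linear system in the parameters is feasible, including the constraints $R\ge0$. By homogeneity, each constraint "$<0$" may be replaced by "$\le-1$".

Explore the realizable prefixes by linear programming. Each extends to a raster, so we solve $O(nTW)$ linear programs per raster, and the last one gives a witness. Finally, (2) is a convex quadratic program after splitting $u$ into positive and negative parts. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). ∎

## B Programming a Single Neuron

### B.1 Programs and reads

**Constants.** Let $k\ge4$, $K=2^k$ and $\Lambda=1/(1-\beta)$. Let $G$ be the least integer with

$$
\gamma:=\beta^G\le(1-\beta)^2\beta^K/100 .
$$

Then $K\le G=O(K)$ and $\gamma\Lambda\le(1-\beta)/100$. The numbers $1,\beta,\dots,\beta^{K-1}$ and $\beta^\infty:=0$ are at least $100\gamma$ apart. Put

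$$
h_j=9G(2^j-1),\qquad H=h_k+8G,\qquad \xi=\beta^H\le\gamma^8 .
$$

We write $a=b\pm\epsilon$ for $|a-b|\le\epsilon$.

**Words.** For a binary word $\omega$ of length $h$, let $\mathrm{val}(\omega)=\sum_i\omega_i\beta^{h-i}\in[0,\Lambda]$. Let $\bar\omega$ be its bitwise complement. For $0\le u<K$, the *block* $B(u)$ is the word of length $4G$ whose only 1 is followed by $u$ zeros. Let $B(\infty)=0^{4G}$. In all cases $\mathrm{val}(B(u))=\beta^u$.

**Programs.** Number the weights $w_0,\dots,w_{d-1}$. The weight $w_0$ is reserved for Appendix C. A *step* is a function $\ell=aw_c+b$ with $1\le c<d$, and a *program* is a sequence of steps.

A *run* starts from any state $r\in[0,\Lambda]$. At each step it emits $S=1$ if $r<\ell-\xi$, emits $S=0$ if $r>\ell+\xi$, and may emit either value otherwise. It then replaces $r$ by $\beta r+S$, which stays in $[0,\Lambda]$. In particular,

$$
\text{after emitting }B(u),\qquad r=\beta^u\pm\gamma^3/2. \tag{3}
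$$

The steps $\ell=-1$ and $\ell=\Lambda+1$ force a 0 and a 1. We write $[\omega]$ for the program that forces the word $\omega$.

The *complement* $\bar\Pi$ of a program $\Pi$ replaces each $\ell$ by $\Lambda-\ell$. The map $(r,S)\mapsto(\Lambda-r,1-S)$ turns runs of $\bar\Pi$ into runs of $\Pi$.

**Reads.** We define programs $\Pi_{c,j}$ of length $h_j$ for $0\le j\le k$, starting from the empty program $\Pi_{c,0}$. Suppose thresholds $\theta_u\in[0,2]$ are given for some indices $0\le u<K$. The program $\mathrm{Read}(c,j,\theta)$ consists of $\bar\Pi_{c,j}$ followed by a *scan* of $4G$ steps. Step $i\in\{0,\dots,4G-1\}$ of the scan has index $u=4G-1-i$. It forces a 0 if $\theta_u$ is not given, and otherwise it is

$$
\ell=\beta^i\big(\mathrm{val}(1^{h_j})-w_c+\beta^{h_j}\theta_u\big).
$$

With $\theta^{\rm dig}_u=\gamma\beta^u+\gamma^2$ for all $0\le u<K$, set

$$
\Pi_{c,j}=[B(\infty)]\ \ \mathrm{Read}(c,j-1,\theta^{\rm dig})\ \ [0^G]\ \ \Pi_{c,j-1}.
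$$

Its length is $2h_{j-1}+9G=h_j$. Every step that we use has $|b|\le\Lambda+2$.

Suppose a read starts in state $r^{\circ}$ and its first part emits $\bar\omega$. Its *reading* is

$$
x=r^{\circ}+\beta^{-h_j}\big(w_c-\mathrm{val}(\omega)\big).
$$

*Intuition.* The first part of a read cancels $\mathrm{val}(\omega)$ from the weight. The scan compares what is left with up to $K$ thresholds and records the outcome as a spike time.

**Lemma B.1 (scan).** *Until the first spike of a scan, the step with threshold $\theta_u$ fires if $x<\theta_u-\gamma^4$ and is silent if $x>\theta_u+\gamma^4$. If $w_c\ge-1$, there is no second spike, so the scan emits a block.*

*Proof.* The scan starts in state $\beta^{h_j}r^{\circ}+\mathrm{val}(1^{h_j})-\mathrm{val}(\omega)$. While it is silent, $r-\ell=\beta^{i+h_j}(x-\theta_u)$. The first claim follows because $\xi\beta^{-i-h_j}\le\gamma^4$.

Unforced steps have $i\ge4G-K\ge3G$. For $w_c\ge-1$ they satisfy $\ell+\xi\le\gamma^3(\Lambda+3)+\xi<\gamma^2$. After a spike in the scan, $r\ge\beta^K>\gamma^2$ until the scan ends. ∎

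### B.2 A weight that reads itself

For $v\in\{0,\dots,K-1\}^k$, let $\omega_0(v)$ be the empty word and let

$$
\omega_j(v)=B(\infty)\ \ \overline{\omega_{j-1}(v)}\ \ B(v_j)\ \ 0^G\ \ \omega_{j-1}(v).
$$

We say that $w_c$ *stores* $v$ if $|w_c-\mathrm{val}(\omega_k(v))|\le\gamma^{-1}\beta^{h_k}$.

*Intuition.* Every spike used to read a digit stays in the state. We therefore choose the expansion of the weight to be the complete record of its own reading.

**Lemma B.2 (self-reading).**

1. *If $w_c$ stores $v$, then every run of $\Pi_{c,j}$ emits $\omega_j(v)$. For $1\le j\le k$, the reading of $\mathrm{Read}(c,j-1,\theta)$ is $r^{\circ}+\gamma\beta^{v_j}\pm\gamma^4$.*
2. *If some run of $\Pi_{c,k}$ emits a word $\omega$ with $|w_c-\mathrm{val}(\omega)|\le\gamma^{-1}\beta^{h_k}$, then $w_c$ stores some $v$.*

*Proof.* We treat both parts together, taking $\omega=\omega_k(v)$ in part 1. In both cases $w_c\ge-1$.

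Let $\omega^{(j)}$ be the suffix of $\omega$ of length $h_j$. It ends in $B(v_j)\,0^G\,\omega^{(j-1)}$. In part 2 this follows from Lemma B.1 and defines $v_j$, which might be $\infty$. We have

$$
\beta^{-h_{j-1}}\big(w_c-\mathrm{val}(\omega^{(j-1)})\big)=\gamma\beta^{v_j}\pm\gamma^4. \tag{4}
$$

Indeed, the symbols before $B(v_j)$ contribute at most $\gamma^5\Lambda$. The difference $w_c-\mathrm{val}(\omega)$ contributes at most $\gamma^{-1}\beta^{9G}=\gamma^8$.

We show by induction that $v_j<\infty$, that $\omega^{(j)}=\omega_j(v)$, and that every run of $\Pi_{c,j}$ emits this word. Assume this for $j-1$. By (3) and (4), the read inside $\Pi_{c,j}$ has reading $\gamma\beta^{v_j}\pm\gamma^3$. The values $\gamma\beta^u$ are at least $100\gamma^2$ apart, so by Lemma B.1 its scan emits $B(\min\{v_j,K-1\})$.

Every run of $\Pi_{c,j}$ thus emits the word $\omega_j$ with $j$-th digit $\min\{v_j,K-1\}$. In part 1 this completes the step. In part 2, the word $\omega^{(j)}$ is itself emitted by a run of $\Pi_{c,j}$, because $\Pi_{c,k}$ ends with $\Pi_{c,j}$. It therefore equals that word, and $v_j<\infty$.

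The formula for the reading is (4). ∎

### B.3 A counter in the reset trace

*Intuition.* The block emitted before a read enters the reading at a coarser scale than the digit. A scan therefore sees both. The outcome "no spike" lets the counter wrap around.

**Lemma B.3 (counter).** *Suppose $w_c$ stores $v$ and the word emitted so far ends in $B(m)$, with $0\le m\le7$.*

1. *For any $j$ and any $g:\{0,\dots,K-1\}\to\mathbb Z$, a program of $O(K)$ reads ends in $B\big((m+g(v_j))\bmod8\big)$.*
2. *For any nondecreasing $F:\{0,\dots,7\}\to\{0,\dots,7\}$, one read ends in $B(F(m))$.*

*These programs do not depend on $m$ or $v$.*

*Proof.* After any block $B(m)$, including $m=\infty$, the reading of $\mathrm{Read}(c,j-1,\theta)$ is $\beta^m+\gamma\beta^{v_j}\pm\gamma^3$. The numbers $\beta^m+\gamma\beta^a$ decrease in the lexicographic order of $(m,a)$, with gaps at least $100\gamma^2$.

Let $F(m,a)\in\{-1,\dots,K-1\}$ be lexicographically nondecreasing on the pairs that can occur. Put

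$$
\theta_u=\gamma^2+\max\{\beta^m+\gamma\beta^a:F(m,a)\ge u\},
$$

omitting $\theta_u$ when the set is empty. The scan tests the indices in decreasing order. By Lemma B.1 it emits $B(F(m,v_j))$, where the value $-1$ gives $B(\infty)$. This proves part 2.

Now fix $0\le a\le K$ and apply, in turn,

$$
m\mapsto m+\mathbb I\{v_j\ge a\},\qquad m\mapsto m-1,\qquad m\mapsto\min\{m,7\}.
$$

All three maps are of the allowed form. The second sends $0$ to $\infty$, and the third sends $\infty$ to $7$. Their composition is $m\mapsto m+\mathbb I\{v_j\ge a\}-1\pmod 8$.

Taking $a=K$ gives a plain decrement. So $O(1)$ reads add any constant, or any multiple of $\mathbb I\{v_j\ge a\}$, modulo 8. Part 1 follows from

$$
g(v_j)=g(0)+\sum_{a=1}^{K-1}\big(g(a)-g(a-1)\big)\,\mathbb I\{v_j\ge a\}. \qquad ∎
$$

### B.4 Rejecting all other weights

The block $B(1)$ will mean acceptance. Define

$$
\mathrm{Check}_c=[0^G]\ \ \mathrm{Read}(c,k,\theta')\ \ \mathrm{Read}(c,k,\theta''),
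$$

where the only thresholds are

$$
\theta'_2=\gamma\beta-\gamma^2,\quad\theta'_1=\gamma\beta+\gamma^2,\quad\theta'_0=2,\qquad\theta''_2=\beta-\gamma^2,\quad\theta''_1=\beta+\gamma^2 .
$$

*Intuition.* In one read, an error in the weight can cancel an error in the counter. The first read amplifies the sign of their sum, so the cancellation cannot happen again in the second.

**Lemma B.4 (check).**

1. *If $w_c=\mathrm{val}(\omega_k(v))$ and $\mathrm{Check}_c$ follows $B(1)$, then it ends in $B(1)$.*
2. *Let $w_c$ be any real number. If a run of $\mathrm{Check}_c$ ends in state $\beta\pm5\gamma$, then $w_c$ stores some $v$, and the run began in state $\beta\pm5\gamma$.*

*Proof.* In part 1 the first reading is $\gamma\beta\pm\gamma^4$, which gives $B(1)$. The second reading is then $\beta\pm\gamma^3$, which gives $B(1)$ again.

For part 2, let $r^{\rm in}$ be the starting state, and let $x'$ and $x''$ be the two readings.

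*Step 1: the weight stores a vector.* The last scan emits a word of value $0$, $\beta^2$, $\beta$ or $\beta+\beta^2$. Earlier symbols add at most $\gamma^3/2$ to the state. So the word is $B(1)$, and Lemma B.1 gives $x''=\beta\pm2\gamma^2$.

Let $\bar\omega$ be the word emitted in the first part of the second read, and put $\rho=\beta^{-h_k}(w_c-\mathrm{val}(\omega))$. Then $|\rho|\le\Lambda+2\le\gamma^{-1}$. By Lemma B.2, $w_c$ stores some $v$, and both reads have the same $\omega$ and the same $\rho$.

*Step 2: the incoming state.* The first scan emits $B(u)$ for some $u\in\{0,1,2,\infty\}$. By (3) and Step 1,

$$
\rho=\beta-\beta^u\pm3\gamma^2,\qquad x'=\gamma r^{\rm in}+\rho .
$$

Lemma B.1 excludes three values of $u$.

- If $u=2$, then $x'\le\gamma$. But $x'\ge\beta-\beta^2-3\gamma^2>\gamma$.
- If $u=0$, then $x'>0$. But $x'\le\gamma\Lambda-(1-\beta)+3\gamma^2<0$.
- If $u=\infty$, then $x'\ge2-\gamma^4$. But $x'\le\gamma\Lambda+\beta+3\gamma^2<3/2$.

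Hence $u=1$. Then $|\rho|\le3\gamma^2$ and $x'=\gamma\beta\pm2\gamma^2$, so $r^{\rm in}=\beta\pm5\gamma$. ∎

**Proposition B.5 (formula program).** *For a 3-CNF formula $\varphi$ on $\nu=(d-1)k^2$ variables, there is a program $\Pi_\varphi$ of length $O(\nu^3K^3)$ with the following properties.*

1. *If $\varphi$ is satisfiable, there are weights for which every run ends in state $\beta\pm\gamma^3$.*
2. *If some run with some weights ends in state $\beta\pm5\gamma$, then $\varphi$ is satisfiable.*

*Proof.* Identify the variables with the $k$ bits of each of the $k$ digits of $w_1,\dots,w_{d-1}$. The value of a literal is then a function of one digit.

The program first forces $B(4)$. For each of the at most $8\nu^3$ distinct clauses, it adds the values of the three literals to the counter and applies $m\mapsto4\,\mathbb I\{m\ge5\}$. It then applies $m\mapsto\mathbb I\{m\ge4\}$ and runs $\mathrm{Check}_1,\dots,\mathrm{Check}_{d-1}$. Each read has length $O(K^2)$, which gives the length bound.

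Suppose that every weight stores a vector. By Lemma B.3, the counter after each clause equals 4 if all clauses so far hold, and 0 otherwise. The checks are thus entered after $B(1)$ if the stored assignment satisfies $\varphi$, and after $B(0)$ if it does not.

For part 1, take $w_c=\mathrm{val}(\omega_k(v^c))$, where the vectors $v^c$ encode a satisfying assignment, and use Lemma B.4(1). For part 2, apply Lemma B.4(2) to the checks from last to first. Every weight stores a vector, and the first check began in state $\beta\pm5\gamma$. So it followed $B(1)$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.2

*Intuition.* A real neuron runs our programs when $w_0$ is very close to 1. We append a tail that separates the two samples only if this is so and the program has accepted.

**The inputs.** Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis. Implement each step $aw_c+b$ of $\Pi_\varphi$ by $z^t=a\mathbf e_c+(b+\vartheta)\mathbf e_0$. By (1), the neuron fires exactly when

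$$
r_t\le aw_c+b+(b+\vartheta)(w_0-1). \tag{5}
$$

In the tail, $z^t$ is a multiple of $\mathbf e_0$. The multipliers are, in order:

| Number of steps | Multiplier | Role |
|---|---|---|
| $H$ | $-1$ | silence |
| $1$ | $Z=3(1+\Lambda)\beta^{-T}$ | marker |
| $G$ | $-1$ | silence |
| $3$ | $\vartheta+b_1,\ \vartheta+b_2,\ \vartheta+b_3$ | tests |
| $4G$ | $-1$ | silence |
| $1$ | $Z$ | marker |
| $1$ | $z_+$ on $X_+$, and $z_-$ on $X_-$ | output |

The constants are

$$
b_1=\gamma\big(1+\beta\xi(\beta-\gamma)\big),\qquad b_2=\beta\gamma\big(1+\beta\xi(\beta+\gamma)\big),\qquad b_3=\beta/2,
$$

$$
r^*=1+\beta\gamma^4\big(\beta+\beta^3\gamma(1+\beta^2\xi)\big),\qquad z_+=\vartheta+r^*+\gamma^4\xi,\qquad z_-=\vartheta+r^*-\gamma^4\xi .
$$

Note that $1\le z_-<z_+\le3$.

For large $k$ the total length is at most $K^4=T$. Pad it to exactly $T$ by starting the program with forced zeros. All entries are explicit rationals with $O(T)$ bits. A common rescaling of the inputs, absorbed by $p$, makes their norms at most 1.

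Let $r^{\rm in}$ be the state at the start of the tail, and let $\pi\in\{0,1\}^3$ be the word emitted by the tests. If $w_0>0$ and both markers fire, the first test sees the state $\gamma(1+\beta\xi r^{\rm in})$, and

$$
r_T-r^*=\beta\gamma^4\big(\mathrm{val}(\pi)-\beta+\beta^4\gamma\xi(r^{\rm in}-\beta)\big). \tag{6}
$$

**Part 1.** Take $R=w_0=1$ and the weights of Proposition B.5(1). Then $r^{\rm in}=\beta\pm\gamma^3$, so $\pi=010$. By (6), $z_-<\vartheta+r_T<z_+$. The neuron fires at time $T$ on $X_+$ and not on $X_-$.

**Part 2.** Suppose a neuron has different spike trains on the two samples. They can differ only at time $T$. We show that $\varphi$ is satisfiable.

*Step 1: the markers fire.* If $R=0$, the output is $\mathbb I\{p_0\ge0\}$ on both samples. So $R>0$. If $w_0\le0$, then (1) also gives equal outputs. Hence $w_0>0$, and

$$
\vartheta+r_T=zw_0\qquad\text{for some }z\in(z_-,z_+].
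$$

The left side is positive, so it is at least $\beta^T$. Thus $w_0\ge\beta^T/3$ and $Zw_0\ge1+\Lambda$. Both markers fire, and (6) gives

$$
w_0-1=\frac{\beta\gamma^4(\mathrm{val}(\pi)-\beta)+e}{z},\qquad|e|\le2\gamma^4\xi. \tag{7}
$$

*Step 2: exactly one test fires.* By (7), $|w_0-1|\le3\gamma^4$. Test $i$ fires when $r\le b_i+(\vartheta+b_i)(w_0-1)$, and this threshold is $b_i\pm6\gamma^4$. After a spike in a test, $r\ge\beta$ during the remaining tests, so they are silent. If the first two tests are silent, then $r\le2\gamma$ and the third fires.

*Step 3: it is the second test.* If $\pi=100$, then (7) gives $w_0<1-\gamma^5$. But a spike at the first test requires

$$
w_0\ge\frac{\vartheta+\gamma}{\vartheta+\gamma(1+\xi)}\ge1-\xi .
$$

If $\pi=001$, then (7) gives $w_0>1+\gamma^5$. But silence at the first two tests requires

$$
w_0<\frac{\vartheta+\beta\gamma(1+\xi\Lambda)}{\vartheta+\beta\gamma}\le1+\xi\Lambda .
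$$

Both cases contradict $\xi\le\gamma^8$. So $\pi=010$, and (7) gives $|w_0-1|\le2\gamma^4\xi$.

*Step 4: the program accepted.* The test thresholds are now $b_i\pm4\gamma^4\xi$. The first test is silent and the second fires, so

$$
|r^{\rm in}-\beta|\le\gamma+4\gamma^3/\beta^2\le2\gamma .
$$

The last term of (5) has absolute value at most $2(\Lambda+3)\gamma^4\xi<\xi$. The spikes before the tail therefore form a run of $\Pi_\varphi$. By Proposition B.5(2), $\varphi$ is satisfiable. ∎

### C.2 Proof of Theorem 3.3

Use the samples $X_+,X_-$ with labels $1,0$. If $\varphi$ is unsatisfiable, the first layer has the same spikes on both samples, and so does every later layer. Then $Du=(a,a)$ for some $a$, and $\mathrm{OPT}\ge\frac12$.

If $\varphi$ is satisfiable, some first-layer neuron has trains $\omega_+,\omega_-$ that differ only at time $T$, where they equal 1 and 0. Give a second neuron $p=0$ and $R=0$, so that it always fires. In the next layer, take a neuron with $R=0$ and weights $1$ and $-a$ on these two, where

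$$
\mathrm{val}(\omega_-)<a\,\mathrm{val}(1^T)<\mathrm{val}(\omega_+).
$$

Its trains again differ only at time $T$, in the same way. Repeating this in every layer shows that $(1,0)$ is a column of $D$. Hence $\mathrm{OPT}\le\lambda$.

Given a formula on $\nu_0$ variables, choose the least $k$ with $(d-1)k^2\ge\nu_0$. For large $\nu_0$ we have $dk^2\le4\nu_0$, and so

$$
T^{\,c\,d\log T}=2^{16\,c\,dk^2}\le2^{64\,c\,\nu_0}.
$$

The reduction takes time $2^{O(\sqrt{\nu_0})}$. An algorithm with $c=s/64$ would contradict ETH. ∎

### C.3 Proof of Theorem 3.4

For $a\in\{0,1\}^\nu$, consider the following program. It forces $B(0)$, and then adds 4 times the $i$-th stored bit for each $i$ with $a_i=1$. It ends with the step $\ell=(1+\beta^4)/2$, which fires when the counter is 4 and not when it is 0. Pad the program at the start to length $T$, and implement it as in (5) to obtain an input $X_a$.

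For $b\in\{0,1\}^\nu$, let teacher $b$ have $R=w_0=1$ and store the bits $b$. By Lemma B.3, its label on $X_a$ is $-(-1)^{\langle a,b\rangle}$. For uniform $a$, these $2^\nu=M$ label functions are orthonormal.

For part 1, the squared norms of their projections onto a space of dimension at most $m$ sum to at most $m$.

For part 2, write each query as $\psi(X,y)=g(X)+yf(X)$ with $|f|\le1$, and answer $\mathbb E\,g$. By Bessel's inequality, this answer is valid for all but $\tau^{-2}$ teachers. The answers do not depend on the teacher, so neither does the output $h$. At most $\tau^{-2}$ further teachers have $|\mathbb E[y\,h]|>\tau$. ∎

## D Proof of Theorem 3.5

*Intuition.* Near a fixed parameter vector, two spike trains can separate only when the potential is close to the threshold. Fresh noise makes this unlikely at every step. Each point of a fine net thus accounts for a constant number of rasters on average.

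Put

$$
Z=T\big(1+\sqrt d+3\sqrt{nT}\big),\qquad\eta=\frac{\sigma}{nT},\qquad\varepsilon=\frac{\eta}{4Z}.
$$

Let $z$ denote the integrated inputs before rounding. Choose $C$ so that rounding changes each of them by at most $\varepsilon$.

A standard Gaussian vector has norm above $\sqrt d+s$ with probability at most $e^{-s^2/2}$. Hence all $\|z\|\le Z$, except with probability at most $2^{-nT}$. There are at most $2^{nT}$ rasters in any case, so the exceptional event contributes at most 1 to the expectation. The parameters with $p=0$ give at most two rasters. By scaling, we may otherwise assume $\|p\|=1$.

*Step 1: a net.* The number $q=\vartheta+r_t$ lies in $\{0\}\cup[\beta^T,T]$. When all $\|z\|\le Z$, every $R\ge R_{\max}:=2Z\beta^{-T}$ therefore gives the same raster as $R_{\max}$.

Let $p_0$ range over an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^d$ points. Let $R_0$ range over $0$ and the numbers $(\varepsilon/T)(1+\varepsilon)^j\le R_{\max}$, $j\ge0$. The set $\mathcal N$ of these pairs has size $(1+\log(1/\beta))(dnT/\sigma)^{O(d)}$.

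*Step 2: a tree for each net point.* Process the $nT$ spike variables sample by sample, in time order. Given a prefix, compute $q$ from it and put $A_0=\langle z,p_0\rangle-R_0q$. If $|A_0|\le\eta$, give the prefix both children. Otherwise give it only the child $\mathbb I\{A_0\ge0\}$.

The prefixes present at a level depend only on earlier noise. Conditionally on that noise, each $A_0$ is Gaussian with variance $\sigma^2$. Each prefix therefore branches with probability at most $\eta/\sigma$, and the expected number of leaves is at most $(1+\eta/\sigma)^{nT}\le e$.

*Step 3: the trees contain every raster.* Suppose all $\|z\|\le Z$, and let $\|p\|=1$ and $R\le R_{\max}$. Choose $p_0$ with $\|p-p_0\|\le\varepsilon$. Take $R_0=0$ if $R<\varepsilon/T$, and otherwise take $R_0\le R\le(1+\varepsilon)R_0$.

Along the raster of $(p,R)$ on the rounded data, let $A=U^t-\vartheta R$. Since $R_0q\le Z+|A_0|$ and $Z\ge2$,

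$$
|A-A_0|\le\varepsilon Z+2\varepsilon+\varepsilon R_0q\le3\varepsilon Z+\varepsilon|A_0| .
$$

If $|A_0|>\eta=4\varepsilon Z$, the right side is less than $|A_0|$, so $A$ and $A_0$ have the same sign. The raster is thus a leaf of the tree of $(p_0,R_0)$.

The expected number of rasters is at most $e|\mathcal N|+3$. With one hidden layer, the dictionary is that of a single neuron. Markov's inequality and Step 3 of Appendix A give the running time. ∎

## E Limitations

The hard instances use $O(T)$ bits of precision per input entry. The worst-case complexity in fixed dimension remains open for inputs of bounded precision, such as binary spike trains. So do the case $d=1$ and the smoothed complexity of deep, narrow networks.

Theorems 3.2 and 3.3 concern the neuron of §3.1, which has no lateral weights and no separately trained bias. A free bias would separate $X_+$ from $X_-$. Theorem 3.4 places no such restriction on the learner.

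The lower bound matches Theorem 3.1 in $d$ and $T$ when $n$ is at most polynomial in $T$. We do not claim that the dependence on larger $n$ is optimal. The algorithms settle asymptotic complexity and are not intended as practical training methods.
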